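\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\pr}{\mathrm{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tsp}{\mathrm{\scriptscriptstyle T}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\R}[1]{\mathbb{R}^{#1}}
\newcommand{\nmin}{n_{\min}}
\newcommand{\nmax}{n_{\max}}

\title{Limits of uniform inference with crossed random effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For complete layouts with normal crossed random effects, Ekvall and Bottai gave
a normal approximation for the score that holds on the entire parameter set. Its
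error bound has order $\nmin^{-1/2}$, where $\nmin$ is the smallest number of
levels of a factor. We study how far this extends to incomplete layouts. We
assume that the number of factors is fixed, that no level is replicated much
more than the average for its factor, that fixed effects are few relative to
$\nmin$, and that $\gamma$, the best accuracy with which one factor predicts
another, is small. With two factors nothing more is needed. With three there is
a sharp threshold for the ratio $\varrho$ of the largest to the smallest number
of levels. For fixed $\delta>0$ the bound holds in every such design with
$\varrho\leq 4^{(1-\delta)/\gamma}$, but there are equireplicate designs with
$\varrho<4^{1/\gamma}$ in which score confidence regions of high nominal level
asymptotically undercover. With four factors this can happen when
$\log\varrho=O(\gamma^{-1/2})$, and with five or more when
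$\log\varrho\leq\gamma^{-o(1)}$. If no pair of levels is repeated, failure
requires a variance ratio of order at least $\nmin^{1/2}$, and in our
three-factor designs any larger order suffices. The proofs relate confounding in
crossed designs to locally decodable codes.
\end{abstract}

\section{Introduction}\label{sec:intro}

Data classified by several factors, such as customers, products and days, seldom
contain every combination of levels. The factors may also have very different
numbers of levels and very different variances. Since the variances are unknown,
one would like confidence regions whose coverage is accurate whatever their
values, and one would like to know which designs permit this.

Let $Z_j\in\{0,1\}^{n\times n_j}$, $j\in\{1,\dots,k\}$, be the incidence
matrices of $k\geq2$ factors. Each has a single one in every row and no zero
column, and together they form the design. Put $r=k+1$, let $X\in\R{n\times p}$
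have rank $p<n$, and suppose
\begin{equation}\label{eq:model}
  Y\sim\rN\{X\beta,\Sigma(\psi)\},\qquad
  \Sigma(\psi)=\sum_{j=1}^k\psi_jK_j+\psi_rI_n,\qquad K_j=Z_jZ_j^\tsp,
\end{equation}
where $\psi\in\mathbb{P}=[0,\infty)^k\times(0,\infty)$. We allow $p=0$, which
means the mean is known to be zero. Write $\nmin$ and $\nmax$ for the smallest
and largest $n_j$.

\citet{ekvall2025} bound the distance from normality of the standardized score
for $\psi$ by a ratio of matrix norms, here denoted $\bar a(\psi)$. Suppose every
combination of levels is observed once, the mean is constant, and $k$ is fixed.
Their Theorem 4 then gives
\begin{equation}\label{eq:goal}
  \sup_{\psi\in\mathbb{P}}\bar a(\psi)\leq C\nmin^{-1/2}.
\end{equation}
As a result, score regions have asymptotically correct coverage uniformly on all
of $\mathbb{P}$, and not only on compact subsets. Their proof uses that the
$K_j$ have common eigenvectors, a property which is usually lost when cells are
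empty. Their bound for independent clusters, by comparison, grows linearly with
the ratio of random effect variances to the error variance.

We ask which incomplete designs satisfy \eqref{eq:goal}. Throughout, $k$ is
fixed, replications are at most a constant multiple of their factor's average,
and $p/\nmin$ is small. The answer is easiest to describe when no pair of levels
occurs together more than once. Let $d=n/\nmax$ be the smallest average
replication, let $\varrho=\nmax/\nmin$, and suppose $d$ exceeds a constant. With
two factors, \eqref{eq:goal} holds for every pattern of empty cells. With three,
it holds for every pattern if $\varrho\leq4^{(1-\delta)d}$, with constants
depending on $\delta>0$ (Theorem \ref{thm:whole}). The base $4$ cannot be
increased: we construct designs with $\varrho<4^d$ in which the score statistic
has, along a sequence of parameters, a limit with heavier tails than chi-squared
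(Theorem \ref{thm:three}). Further factors allow the same failure at much smaller
$\varrho$ (Theorem \ref{thm:many}). For arbitrary $\varrho$ there is a bound that
grows linearly with the variance ratio (Theorem \ref{thm:ratio}), and the
three-factor designs show that this growth is unavoidable.

Classical asymptotic theory for \eqref{eq:model} treats a fixed, interior
parameter \citep{miller1977,jiang1996}, as does recent work on two crossed
factors \citep{lyu2024}. \citet{gao2017} study moment estimators in large
unbalanced two-way layouts. Closest to the present setting, \citet{shedden2026}
show that $\bar a\to0$ also gives uniform coverage of profile score intervals for
single components. For crossed effects they appeal to \eqref{eq:goal} for
complete layouts, so our upper bounds extend the scope of their intervals. We
know of no earlier threshold or counterexample for \eqref{eq:goal}.

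Several of our tools come from coding theory and combinatorics. Counting edges by
repeatedly cutting a graph along a coordinate is the method of
\citet{goldreich2006} for two-query locally decodable codes. \citet{briet2014}
combined it with the randomized rounding of \citet{kindler2012} to treat
approximate codes, and we follow that strategy. \citet{axenovich2026} showed that
the largest number of edges spanned by $t$ vertices in two layers of a hypercube
is $\{1/4+o(1)\}t\log_2t$, and their constant corresponds to our base $4$. These
bounds involve the total number of vertices. We need, and prove, a weighted bound
with the sharp constant that involves the replication instead (Lemma
\ref{lem:graph}). Our designs with four or more factors adapt the matching vector
codes of \citet{yekhanin2008} and \citet{efremenko2012}.

\section{Background on confounding in crossed designs}\label{sec:design}

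Let $d_j=n/n_j$ be the average replication of factor $j$. We call a design
\emph{$b$-balanced}, $b\geq1$, if for every $j$ each level of factor $j$ has at
most $bd_j$ observations; equivalently, $K_j\leq bd_jI_n$. Levels with few
observations are allowed, and $b=1$ means the design is equireplicate. For
$i\neq j$, the table $N_{ij}=Z_i^\tsp Z_j$ cross-classifies two factors. Define
the \emph{overlap} and the \emph{multiplicity} by
\[
  \gamma=\max_{i\neq j}\frac1n\sum_{u=1}^{n_i}\max_{l}N_{ij}(u,l),\qquad
  \mu=\max_{i\neq j}\max_{u,l}N_{ij}(u,l).
\]
Thus $\gamma$ is the largest probability of correctly guessing one factor from
another for a randomly selected observation, in the manner of
\citet{goodman1954}. Always $\gamma\geq\nmax/n$. We call the design
\emph{simple} if $\mu=1$, and then $\gamma=\nmax/n$. In a complete layout,
$\gamma=1/\nmin$.

A small overlap says that no two factors are close to confounded. When several
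variances are large, however, a factor must be distinguished from the sum of the
others. Let $Q_j$ be the projection onto the orthogonal complement of the columns
of all $Z_i$ with $i\neq j$, and define the \emph{efficiency}
\[
  \epsilon=\min_{1\leq j\leq k}\Vert Q_jZ_j\Vert_F^2/n\in[0,1],
\]
where $\Vert\cdot\Vert_F$ is the Frobenius norm. A complete layout has
$\epsilon=1-1/\nmin$. The next example shows that $\epsilon$ can vanish with
$\gamma$ arbitrarily small.

\begin{example}\label{ex:middle}
Let $d\geq3$, $m=2d-1$ and $D=\binom{2d-2}{d-1}$. Take one observation for each
pair $(J,l)$, where $J\subset\{1,\dots,m\}$ has $d-1$ elements and
$l\in\{1,\dots,m\}\setminus J$. Give it the levels
\[
  l,\qquad J,\qquad J\cup\{l\}
\]
of factors 1, 2 and 3. The observations are the edges between the two middle
layers of a hypercube, and factor 1 is the direction of the edge. Any two of the
three levels determine the observation, so the design is simple. It is
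equireplicate with $d_1=D$ and $d_2=d_3=d$. Hence $\gamma=1/d$ and
$\varrho=D/d<4^d$. For $d=3$ there are 30 observations, and the factors have 5,
10 and 10 levels.

Let $z_l$ be column $l$ of $Z_1$. At observation $(J,l')$, the vectors $K_2z_l$
and $K_3z_l$ equal the indicators of $l\notin J$ and of $l\in J\cup\{l'\}$,
respectively. Their sum is $2$ if $l=l'$ and $1$ otherwise. Therefore
\begin{equation}\label{eq:invariant}
  (K_2+K_3)Z_1=Z_1(I_m+1_m1_m^\tsp).
\end{equation}
The last matrix is invertible, so $Q_1Z_1=0$ and $\epsilon=0$.
\end{example}

Such confounding has a coding interpretation. If $Q_1Z_1=0$, there are matrices
$M_j$ with $Z_1x=\sum_{j\geq2}Z_jM_jx$ for all $x$. Regard $(M_2x,\dots,M_kx)$
as an encoding of $x$. Every observation at level $l$ recovers $x_l$ as a sum of
$k-1$ encoded symbols, and in a simple design these sets of symbols are disjoint.
This is the structure of a locally decodable code with $k-1$ queries
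\citep{katz2000}. Such codes are essentially impossible with one query and
exponentially long with two, which suggests the following result. All proofs are
in the Supplementary material at the end of the paper.

\begin{proposition}\label{prop:eff}
Consider a $b$-balanced design.
\begin{enumerate}
\item[(i)] If $k=2$, then $\epsilon\geq1-\gamma$.
\item[(ii)] If $k=3$ and $L=\log_2(1+b\varrho/\gamma)$, then
$2\pi\epsilon^{1/2}\geq1-\gamma(L+L^{1/2}+8)/2$.
\item[(iii)] For every $k$, $\epsilon\geq1/2-2k^3b\gamma\varrho$.
\end{enumerate}
\end{proposition}

In Example \ref{ex:middle}, $\gamma L/2\to1$ as $d\to\infty$. Thus the
coefficient of $L$ in (ii) is the best possible.

\section{Model and test-statistic}\label{sec:model}

We use the restricted likelihood, which is the ordinary likelihood if $p=0$. Let
the columns of $V\in\R{n\times(n-p)}$ be an orthonormal basis for the orthogonal
complement of the columns of $X$. For any $v\in\R{r}$, define $\Sigma(v)$ by the
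formula in \eqref{eq:model}, put $\tilde\Sigma(v)=V^\tsp\Sigma(v)V$, and let
\[
  A(v,\psi)=\tilde\Sigma(\psi)^{-1/2}\tilde\Sigma(v)\tilde\Sigma(\psi)^{-1/2},
  \qquad
  a(v,\psi)=\frac{\Vert A(v,\psi)\Vert}{\Vert A(v,\psi)\Vert_F},
  \qquad
  \bar a(\psi)=\sup_{v\neq0}a(v,\psi).
\]
Here $\Vert\cdot\Vert$ is the spectral norm, and $a(v,\psi)=1$ if $A(v,\psi)=0$.
We write $e_j$ for the $j$th standard basis vector.

Under $\psi$, the vector $R=\tilde\Sigma(\psi)^{-1/2}V^\tsp Y$ is standard
normal. The score $S(\psi)$ and information $\mathcal{I}(\psi)$ satisfy
\[
  v^\tsp S(\psi)=\{R^\tsp A(v,\psi)R-\tr A(v,\psi)\}/2,\qquad
  v^\tsp\mathcal{I}(\psi)v=\Vert A(v,\psi)\Vert_F^2/2.
\]
In particular, $\mathcal{I}(\psi)$ is invertible if $\bar a(\psi)<1$. When it is
invertible, the score statistic is
\begin{equation}\label{eq:stat}
  T(\psi)=S(\psi)^\tsp\mathcal{I}(\psi)^{-1}S(\psi)
  =\frac12\sum_{j=1}^r(R^\tsp B_jR-\tr B_j)^2,
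\end{equation}
where $B_1,\dots,B_r$ is any basis of $\{A(v,\psi):v\in\R{r}\}$ that is
orthonormal in the trace inner product. The score region is
$\mathbb{C}(\alpha)=\{\psi\in\mathbb{P}:T(\psi)\leq c_{r,1-\alpha}\}$, with
$c_{r,1-\alpha}$ the $(1-\alpha)$th quantile of $\chi^2_r$.

By Lemma 5 of \citet{ekvall2025}, if $\bar a=\bar a(\psi)<8^{-1/2}$ and
$\Vert v\Vert=1$, the density of $v^\tsp\mathcal{I}(\psi)^{-1/2}S(\psi)$ is
everywhere within $0.14\{4+0.29(1-8\bar a^2)^{-2}\}\bar a$ of the standard normal
density. Each upper bound below is therefore also a finite-sample density bound.
Part (i) of the next lemma follows from their Theorem 2, and part (ii) describes
the failure in our examples.

\begin{lemma}\label{lem:limit}
Consider a sequence of models \eqref{eq:model} and true parameters $\psi$, with
$k$ fixed.
\begin{enumerate}
\item[(i)] If $\bar a(\psi)\to0$, then $T(\psi)\to\chi^2_r$ in distribution.
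\item[(ii)] Suppose $A(e_1,\psi)\neq0$, $a(e_1,\psi)\to1$, and
$\sup\{a(v,\psi):v\neq0,\ v_1=0\}\to0$. Then $\mathcal{I}(\psi)$ is eventually
invertible and, in distribution,
\begin{equation}\label{eq:bad}
  T(\psi)\to\chi^2_k+(\xi^2-1)^2/2,
\end{equation}
where $\xi\sim\rN(0,1)$ and the two terms are independent.
\end{enumerate}
\end{lemma}

Under \eqref{eq:bad},
\begin{equation}\label{eq:under}
  \lim\pr_\psi\{\psi\notin\mathbb{C}(\alpha)\}
  \geq\pr\{\xi^2>1+(2c_{r,1-\alpha})^{1/2}\}.
\end{equation}
As $\alpha\to0$, the logarithm of the right side is asymptotic to
$-(c_{r,1-\alpha}/2)^{1/2}$, whereas $\log\alpha$ is asymptotic to
$-c_{r,1-\alpha}/2$. The limiting non-coverage thus exceeds $\alpha$ by a factor
that is unbounded as $\alpha\to0$. For $k=3$, the right side of \eqref{eq:under}
exceeds $0.013$ when $\alpha=0.01$ and exceeds $0.007$ when $\alpha=0.001$.

\section{Approximate distributions}\label{sec:main}

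\subsection{Finite-sample bounds for incomplete designs}

The efficiency can take the place of common eigenvectors. The proof of the
following lemma compares the score with the adjusted sums of squares of
\citet{henderson1953}.

\begin{lemma}\label{lem:eff}
Suppose the design is $b$-balanced, $\gamma\leq1/(k+1)$, $\epsilon>0$, and
$p\leq\epsilon\nmin/(2b)$. Then
$\bar a(\psi)\leq6kb^2\epsilon^{-1}\nmin^{-1/2}$ for every $\psi\in\mathbb{P}$.
\end{lemma}

For complete layouts with $\nmin>k$, this recovers \eqref{eq:goal} and allows any
$X$ with $p\leq(\nmin-1)/2$. Together with Proposition \ref{prop:eff}, it gives
conditions that involve only one-way and two-way tables of counts.

\begin{theorem}\label{thm:whole}
Fix $k\geq2$, $b\geq1$ and $\delta\in(0,1)$. There are $c>0$ and $C<\infty$,
depending only on $k$, $b$ and $\delta$, with the following property. Suppose the
design is $b$-balanced, $\gamma\leq c$, $p\leq c\,\nmin$, and one of the
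following holds:
\[
  \text{(i) } k=2;\qquad
  \text{(ii) } k=3\text{ and }\varrho\leq4^{(1-\delta)/\gamma};\qquad
  \text{(iii) } \varrho\leq c/\gamma.
\]
Then, for every $\psi\in\mathbb{P}$,
\[
  \nmin^{-1/2}\leq\bar a(\psi)\leq C\nmin^{-1/2}.
\]
In case (i) it suffices that $\gamma\leq1/3$ and $p\leq\nmin/(3b)$, and one can
take $C=18b^2$.
\end{theorem}

The design need not be connected, and the observed cells need not be randomly
sampled. For instance, case (i) covers any $b$-balanced two-way table with at
most one observation per cell and, on average, at least three per row and per
column.

With no condition on $\varrho$, there is a bound in terms of the variance ratio
$\lambda(\psi)=\max_{j\leq k}\psi_j/\psi_r$.

\begin{theorem}\label{thm:ratio}
Suppose the design is $b$-balanced, $\gamma\leq1/(128kb^2)$ and
$p\leq\nmin/(8b)$. Then, for a $C$ depending only on $k$ and $b$, and every
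$\psi\in\mathbb{P}$,
\[
  \bar a(\psi)\leq C\{1+\mu\lambda(\psi)\}\nmin^{-1/2}.
\]
\end{theorem}

Applying Lemma \ref{lem:limit}(i) along arbitrary sequences of parameters gives
the following.

\begin{corollary}\label{cor:cover}
Fix $k$, $b$, $\delta$ and $\alpha\in(0,1)$, and consider a sequence of models
with $\nmin\to\infty$. Under the conditions of Theorem \ref{thm:whole},
\[
  \sup_{\psi\in\mathbb{P}}
  \vert\pr_\psi\{\psi\in\mathbb{C}(\alpha)\}-(1-\alpha)\vert\to0.
\]
Under the conditions of Theorem \ref{thm:ratio}, the same holds with the supremum
restricted to $\{\psi:\mu\lambda(\psi)\leq\tau\}$, for any sequence
$\tau=o(\nmin^{1/2})$.
\end{corollary}

In the first case, condition (11) of \citet{shedden2026} holds along every
sequence in $\mathbb{P}$. Their Theorem 1 on intervals for single components then
applies on the entire parameter set.

\subsection{Three crossed factors}

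Complete confounding alone need not make the score for $\psi_1$ non-normal. In
Example \ref{ex:middle}, increasing $\psi_2=\psi_3$ reduces the information in
all contrasts of factor 1 at the same rate. But if one contrast escapes the
confounding, it eventually carries almost all the information about $\psi_1$, and
the score behaves like a single squared normal variable. We arrange this by
taking $g$ copies of Example \ref{ex:middle} and relabeling $D$ observations in
one of them.

\begin{theorem}\label{thm:three}
For all integers $d\geq3$ and $g\geq1$ there is a simple, equireplicate design
with $k=3$ and
\[
  \gamma=1/d,\qquad \nmin=n_1=g(2d-1),\qquad
  \varrho=\frac1d\binom{2d-2}{d-1}<4^{1/\gamma},
\]
for which the following holds with $p=0$ or $X=1_n$. For every $\lambda\geq0$, at
$\psi=(0,\lambda,\lambda,1)$,
\begin{equation}\label{eq:lower}
  \bar a(\psi)\geq a(e_1,\psi)\geq
  \left\{1+\frac{2\nmin}{(1+\lambda)^2}\right\}^{-1/2}.
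\end{equation}
Moreover, \eqref{eq:bad} holds along any sequence of $(d,g,\lambda)$ with
$\nmin\to\infty$ and $\lambda\nmin^{-1/2}\to\infty$.
\end{theorem}

Theorem \ref{thm:three} shows that Theorem \ref{thm:whole}(ii) is false with
$\delta=0$, however small $c$ is, and so is the corresponding coverage statement.
For simple three-factor designs, the replication that guarantees \eqref{eq:goal}
for every pattern of empty cells is therefore $\log_4\varrho$, to first order as
$\varrho\to\infty$. This is a worst-case threshold, and particular designs with
less replication may well satisfy \eqref{eq:goal}.

The theorem also shows that the dependence on $\lambda(\psi)$ in Theorem
\ref{thm:ratio} cannot be improved. The designs meet the conditions of that
theorem when $d\geq384$. At $\psi=(0,\lambda,\lambda,1)$ they then satisfy
\[
  3^{-1/2}\min\{1,(1+\lambda)\nmin^{-1/2}\}\leq\bar a(\psi)
  \leq C\min\{1,(1+\lambda)\nmin^{-1/2}\}
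\]
for all $\lambda\geq0$ and an absolute constant $C$. In these designs, coverage
is asymptotically correct uniformly over variance ratios that are
$o(\nmin^{1/2})$, and in particular on compact sets. For small $\alpha$, it is
incorrect at variance ratios of any larger order. The choice $\psi_1=0$ is a
convenience. In a fixed design the distribution of $T(\psi)$ under $\psi$ is
continuous in $\psi$, so \eqref{eq:bad} also holds along suitable interior
sequences.

\subsection{Four or more crossed factors}

With more factors, no exponential disparity in the numbers of levels is needed.

\begin{theorem}\label{thm:many}
Fix $k\geq4$, and let $p=0$ or $X=1_n$. There is a sequence of pairs
$(\gamma,\varrho)$ with $\gamma\to0$ and
\[
  \log\varrho=O(\gamma^{-1/2})\quad(k=4),\qquad
  \log\varrho\leq\gamma^{-o(1)}\quad(k\geq5),
\]
that has the following property. For each pair there are simple, $6$-balanced
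designs with that $\gamma$ and $\varrho$ and with $\nmin\to\infty$, and
parameters $\psi=(0,\lambda,\dots,\lambda,1)$, along which \eqref{eq:bad} holds.
\end{theorem}

Thus no constant multiple of $\log\varrho$ is enough replication to guarantee
\eqref{eq:goal} with four factors. With five, no fixed power of $\log\varrho$ is
enough.

\section{Final remarks}\label{sec:final}

For two and three factors, and within the class of designs considered, the
results determine when \eqref{eq:goal} can be guaranteed from $\gamma$ and
$\varrho$, up to the factor $1-\delta$ in the exponent. For $k\geq4$ we have not
found the threshold. A wide gap remains between Theorem \ref{thm:whole}(iii) and
Theorem \ref{thm:many}. It resembles the gap between the known lower and upper
bounds for the length of locally decodable codes with three or more queries,
although we do not claim that the two problems are equivalent.

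Some control of imbalance is needed. With $p=0$ and $\psi_1=\dots=\psi_k=0$,
$a(e_j,\psi)^2$ is at least the largest share of observations held by one level
of factor $j$. We have not optimized the dependence of the constants on $k$, $b$
or $\delta$, and the values we obtain are too large for choosing sample sizes.

The counterexamples concern chi-squared critical values. The distribution of
$T(\psi)$ under $\psi$ is fully specified, so critical values can be simulated,
at the cost of doing so for each $\psi$. The efficiency $\epsilon$ can be computed
by least squares before any responses are seen, and a small value is a warning
that such simulation may be needed.

\appendix
\section{Supplementary material}

\subsection{Proof of Proposition \ref{prop:eff}}

We use the rounding theorem of \citet{kindler2012}, in the form stated as Theorem
4.1 by \citet{briet2014}. For every $m$ there is a random map
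$\mathcal{R}:\R{m}\to\mathbb{Z}^m$ such that, for all $x,y\in\R{m}$ and
$z\in\mathbb{Z}^m$,
\begin{equation}\label{eq:round}
  \mathcal{R}(x+z)=\mathcal{R}(x)+z,\qquad
  \pr\{\mathcal{R}(x)\neq\mathcal{R}(y)\}\leq2\pi\Vert x-y\Vert.
\end{equation}
The norm is Euclidean. We also need the following count.

\begin{lemma}\label{lem:graph}
Consider a bipartite multigraph on $t$ vertices whose edges have colors in
$\{1,\dots,m\}$. Suppose a map $\varphi$ from the vertices to $\R{m}$ satisfies
$\varphi(u')=\varphi(u)+e_l$ whenever an edge of color $l$ joins a left vertex
$u$ to a right vertex $u'$. Suppose each color appears on at most $D$ edges in
all, and on at most $w_u$ edges at vertex $u$, where $0<w_u\leq D$. Put
$W=\sum_uw_u$. Then, for every $\eta>0$, the number of edges is at most
\[
  \frac W4\left\{(1+\eta)\log_2\frac{Dt}{W}+\frac1{4\eta}+8\right\}.
\]
\end{lemma}

\begin{proof}
For a non-empty vertex set $\mathbb{S}$, let $s=\sum_{u\in\mathbb{S}}w_u$ be its
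weight, and let $f$ be the proportion of that weight on left vertices. Define
$s_i$ and $f_i$ likewise for a set $\mathbb{S}_i$.

\emph{Step 1: one cut.} Every $\mathbb{S}$ with at least two vertices can be
split into non-empty sets $\mathbb{S}_0$ and $\mathbb{S}_1$ so that the number
$x$ of edges between them satisfies
\begin{equation}\label{eq:cut}
  x\leq\min\{D,\ f_0s_0,\ (1-f_1)s_1\}.
\end{equation}
If $\mathbb{S}$ spans no edge, any split works. Otherwise pick an edge in
$\mathbb{S}$, with color $l$ and left end $u_0$, and let
$\mathbb{S}_0=\{u\in\mathbb{S}:\varphi_l(u)\leq\varphi_l(u_0)\}$. The right end
of that edge lies in $\mathbb{S}_1=\mathbb{S}\setminus\mathbb{S}_0$. Only edges
of color $l$ change $\varphi_l$, and they increase it from left to right. So each
edge between the sets has color $l$, its left end in $\mathbb{S}_0$, and its
right end in $\mathbb{S}_1$. This gives \eqref{eq:cut}.

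\emph{Step 2: edges within a set.} We claim that $\mathbb{S}$ spans at most
\[
  \Phi(\mathbb{S})=\frac{1+\eta}{4}\sum_{u\in\mathbb{S}}w_u\log_2\frac{s}{w_u}
  +\frac{sf(1-f)}{4\eta}
\]
edges. This is clear for one vertex. For a larger set, use the split in Step 1.
Averaging the last two bounds in \eqref{eq:cut} with weights $s_1/s$ and $s_0/s$,
\[
  x\leq\frac{s_0s_1}{s}(1+f_0-f_1)
  \leq\frac{s_0s_1}{s}\left\{1+\eta+\frac{(f_0-f_1)^2}{4\eta}\right\}.
\]
Let $H_2$ be the binary entropy function, in bits. The decompositions of entropy
and variance into parts within and between groups give
\[
  \Phi(\mathbb{S})-\Phi(\mathbb{S}_0)-\Phi(\mathbb{S}_1)
  =\frac{1+\eta}{4}\,sH_2(s_0/s)+\frac{s_0s_1}{s}\frac{(f_0-f_1)^2}{4\eta}.
\]
Since $H_2(y)\geq4y(1-y)$, this is at least $x$. The claim follows by induction.

\emph{Step 3: reduction to sets of small weight.} A set of weight $s>D$ can be
partitioned into parts of weight at most $D$ with at most $2s-D$ edges between
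parts. We again use induction on the number of vertices. The set has at least two
vertices, and Step 1 splits it with $x\leq\min(D,s_0,s_1)$. If both weights
exceed $D$, the count is at most $(2s_0-D)+(2s_1-D)+D=2s-D$. If only one does,
say $s_1$, it is at most $(2s_1-D)+s_0\leq2s-D$. If neither does, it is at most
$s\leq2s-D$.

Hence the whole graph has a partition into parts of weight at most $D$, with at
most $2W$ edges between parts. By Step 2 and $f(1-f)\leq1/4$, the total number of
edges is at most
\[
  2W+\frac{1+\eta}{4}\sum_uw_u\log_2\frac{D}{w_u}+\frac{W}{16\eta}.
\]
By Jensen's inequality the sum is at most $W\log_2(Dt/W)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eff}]
(i) Let $P_i$ be the projection onto the column space of $Z_i$. For $i\neq j$,
\begin{equation}\label{eq:pair}
  \tr(P_iK_j)=\sum_u\frac{\sum_lN_{ij}(u,l)^2}{\sum_lN_{ij}(u,l)}
  \leq\sum_u\max_lN_{ij}(u,l)\leq\gamma n.
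\end{equation}
When $k=2$, $\Vert Q_jZ_j\Vert_F^2=n-\tr(P_iK_j)$, and (i) follows.

(ii) Relabel the factors so that $\Vert Q_1Z_1\Vert_F^2=\epsilon n$. Form a
bipartite multigraph with the levels of factor 2 on the left and those of factor
3 on the right. Each observation is an edge, colored by its level of factor 1.
There are matrices $M_2$ and $M_3$ with $Q_1Z_1=Z_1+Z_2M_2-Z_3M_3$. Let
$M(u)\in\R{n_1}$ be the row of $M_2$ or $M_3$ that belongs to vertex $u$. The row
of $Q_1Z_1$ for an observation with levels $(l,u,u')$ is then $e_l+M(u)-M(u')$.

Put $\varphi(u)=\mathcal{R}\{M(u)\}$. By \eqref{eq:round}, the probability that
$\varphi(u')\neq\varphi(u)+e_l$ is at most $2\pi$ times the norm of that row. By
the Cauchy--Schwarz inequality, the row norms sum to at most $n\epsilon^{1/2}$.
So for some realization of $\mathcal{R}$, at least $n(1-2\pi\epsilon^{1/2})$
edges satisfy $\varphi(u')=\varphi(u)+e_l$.

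Keep these edges and all vertices. Apply Lemma \ref{lem:graph} with $D=bd_1$, and
with $w_u=\max_lN_{i1}(u,l)\in[1,D]$ for a level $u$ of factor $i\in\{2,3\}$.
Then $W\leq2\gamma n$ and $t\leq2\nmax$. The function $W\mapsto W\log_2(1+Dt/W)$
is increasing, and $Dt/(2\gamma n)\leq b\varrho/\gamma$. Therefore
\[
  n(1-2\pi\epsilon^{1/2})\leq
  \frac{\gamma n}{2}\left\{(1+\eta)L+\frac1{4\eta}+8\right\}.
\]
Taking $\eta=1/(2L^{1/2})$ gives (ii).

(iii) Fix $j$. As long as some level of a factor $i\neq j$ has a positive number
of remaining observations smaller than $d_i/(2k)$, delete those observations.
Each level is used at most once, so at most $(k-1)n/(2k)<n/2$ observations are
deleted. Deleting observations cannot increase the residual sum of squares
$\Vert Q_jZ_j\Vert_F^2$.

For the rest of the proof, $P_i$ and $K_i$ refer to the reduced design, while
$n$, $n_i$, $d_i$ and $\gamma$ keep their original values. Counts have only
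decreased, so $\tr(P_iK_{i'})\leq\gamma n$ for $i\neq i'$, as in \eqref{eq:pair},
and $\Vert K_j\Vert\leq bd_j$. In addition, $P_i\leq(2k/d_i)K_i$ for $i\neq j$.

Let $G=\sum_{i\neq j}P_i$, and let $P$ be the projection onto its range. Then
$(G-P)^2=G^2-2G+P$, so $P\leq2G+(G-P)^2$. Since $\tr P\leq\tr G$,
\[
  \tr\{(G-P)^2\}\leq\tr(G^2)-\tr G=\sum\tr(P_iP_{i'})
  \leq(k-1)(k-2)\,2k\gamma\nmax,
\]
where the sum is over ordered pairs of distinct $i,i'\neq j$. It follows that
\[
  \tr(PK_j)\leq2(k-1)\gamma n+2k(k-1)(k-2)\,bd_j\gamma\nmax
  \leq2k^3b\gamma\varrho n.
\]
The reduced residual sum of squares is $\tr K_j-\tr(PK_j)$, and
$\tr K_j\geq n/2$. This proves (iii).
\end{proof}

\subsection{Proof of Lemma \ref{lem:limit}}

For symmetric $B$, the variable $R^\tsp BR-\tr B$ has variance
$2\Vert B\Vert_F^2$. It is a sum of independent centered $\chi^2_1$ variables
weighted by the eigenvalues of $B$. By Lyapunov's theorem it tends to $\rN(0,2)$
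if $\Vert B\Vert_F\to1$ and $\Vert B\Vert\to0$. With the Cram\'er--Wold device
and \eqref{eq:stat}, this gives (i).

For (ii), the space $\{A(v,\psi):v_1=0\}$ eventually has dimension $k$. Let
$B_2,\dots,B_r$ be an orthonormal basis for it, so that $\Vert B_j\Vert\to0$. The
matrix $A(e_1,\psi)$ is positive semi-definite and $a(e_1,\psi)\to1$. Hence, with
$x$ a leading unit eigenvector,
\[
  \bigl\Vert A(e_1,\psi)/\Vert A(e_1,\psi)\Vert_F-xx^\tsp\bigr\Vert_F\to0.
\]
Also $\vert\tr(xx^\tsp B_j)\vert\leq\Vert B_j\Vert\to0$. So $A(e_1,\psi)$ is
eventually outside the span of $B_2,\dots,B_r$, and the information is
invertible. Gram--Schmidt orthogonalization completes the basis with a $B_1$ such
that $\Vert B_1-xx^\tsp\Vert_F\to0$.

For $j\geq2$, let $B_j'=(I-xx^\tsp)B_j(I-xx^\tsp)$. Then
$\Vert B_j-B_j'\Vert_F\leq2\Vert B_j\Vert\to0$. Replacing $B_1$ by $xx^\tsp$ and
$B_j$ by $B_j'$ therefore changes each centered quadratic form in \eqref{eq:stat}
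by $o_p(1)$. The forms in $B_2',\dots,B_r'$ are independent of $\xi=x^\tsp R$,
and by the first paragraph they converge jointly to $\rN(0,2I_k)$. This proves
\eqref{eq:bad}. \qed

\subsection{Proofs of the upper bounds}

Rescaling $\psi$ does not change $a(v,\psi)$, so take $\psi_r=1$. Fix $v\neq0$
and write
\[
  F=\Vert A(v,\psi)\Vert_F,\qquad x_r=\vert v_r\vert,\qquad
  x_j=\frac{\vert v_j\vert d_j}{1+\psi_jd_j}\quad(j\leq k).
\]
In a $b$-balanced design,
$\Sigma(\psi)\geq I_n+\psi_jK_j\geq(1+\psi_jd_j)K_j/(bd_j)$. The triangle
inequality then gives
\begin{equation}\label{eq:op}
  \Vert A(v,\psi)\Vert\leq x_r+b\sum_{j=1}^kx_j.
\end{equation}
It remains to bound each $x_j$ by a multiple of $F$, which also shows that $F>0$.

Let $\Pi$ be an orthogonal projection with $\Pi X=0$, and put
$M=\tilde\Sigma(\psi)^{1/2}V^\tsp\Pi V\tilde\Sigma(\psi)^{1/2}$. Then
$\tr\{\Pi\Sigma(v)\}=\tr\{MA(v,\psi)\}$ and
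$\Vert M\Vert_F=\Vert\Pi\Sigma(\psi)\Pi\Vert_F$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:test}
  \vert\tr\{\Pi\Sigma(v)\}\vert\leq F\,\Vert\Pi\Sigma(\psi)\Pi\Vert_F.
\end{equation}
Take $\Pi$ to project onto the orthogonal complement of the columns of
$[X,Z_1,\dots,Z_k]$, and let $\nu$ be its rank. Then \eqref{eq:test} reads
$\nu x_r\leq F\nu^{1/2}$. In both Lemma \ref{lem:eff} and Theorem
\ref{thm:ratio}, $\nmax/n\leq\gamma\leq1/(k+1)$ and $p\leq\nmin/2$. So
$\nu\geq n-k\nmax-p\geq\nmin/2$, and
\begin{equation}\label{eq:resid}
  x_r\leq2^{1/2}F\nmin^{-1/2}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:eff}]
Fix $j\leq k$. Let $Q_j'$ project onto the orthogonal complement of the columns
of $X$ and of all $Z_i$ with $i\neq j$. Let $\Pi$ project onto the column space
of $Q_j'Z_j$. Then $\Pi$ has rank at most $n_j$, $\Pi X=0$, and $\Pi Z_i=0$ for
$i\neq j$. Because $Q_j-Q_j'$ is a projection of rank at most $p$,
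\[
  \tr(\Pi K_j)=\Vert Q_j'Z_j\Vert_F^2\geq\epsilon n-pbd_j\geq\epsilon n/2.
\]
Also $\Vert\Pi\Sigma(\psi)\Pi\Vert_F\leq n_j^{1/2}b(1+\psi_jd_j)$. Thus
\eqref{eq:test} gives
\[
  \vert v_j\vert\epsilon n/2\leq n_jx_r+Fn_j^{1/2}b(1+\psi_jd_j).
\]
Dividing by $n_j(1+\psi_jd_j)$ shows $\epsilon x_j/2\leq x_r+bFn_j^{-1/2}$. With
\eqref{eq:op} and \eqref{eq:resid},
\[
  \nmin^{1/2}a(v,\psi)\leq2^{1/2}+2kb(2^{1/2}+b)/\epsilon\leq6kb^2/\epsilon.
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:whole}]
The lower bound holds because $A(e_j,\psi)$ has rank at most $n_j$. For the upper
bound, it suffices by Lemma \ref{lem:eff} to bound $\epsilon$ below by a constant
and then take $c$ small enough. We use Proposition \ref{prop:eff}.

In case (i), $\gamma\leq1/3$ gives $\epsilon\geq2/3$, and the explicit constants
follow. In case (ii), $L\leq2(1-\delta)/\gamma+\log_2(2b/\gamma)$. Hence
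\[
  \gamma(L+L^{1/2}+8)/2\leq1-\delta+O(\gamma^{1/2}),
\]
with an implied constant depending only on $b$. For small $c$ this is at most
$1-\delta/2$, so $\epsilon\geq\delta^2/(16\pi^2)$. In case (iii),
$\epsilon\geq1/4$ if $c\leq1/(8k^3b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
Let $\eta=1/(128kb)$, so that $b\gamma\leq\eta$. Suppose first that
$\mu\lambda(\psi)\leq\eta$. Choose $j\leq k$ with $x_j$ largest, and change the
sign of $v$ if necessary so that $v_j\geq0$.

Let $\mathbb{E}_0$ be the span of the columns of $Z_j$ that have at least $d_j/2$
ones. These levels hold at least $n/2$ observations, so
$\dim\mathbb{E}_0\geq n_j/(2b)$. The projection $P_0$ onto $\mathbb{E}_0$
satisfies $P_0\leq2K_j/d_j$. Define
\[
  H=\sum_{i\leq k,\ i\neq j}(d_i^{-1}+\psi_i)K_i.
\]
Since $\tr(K_iK_j)=\Vert N_{ij}\Vert_F^2\leq\min(bd_i\gamma n,\ \mu n)$,
\[
  \tr(P_0H)\leq2kn_j\{b\gamma+\mu\lambda(\psi)\}\leq n_j/(32b).
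\]
So the compression of $H$ to $\mathbb{E}_0$ has at most $n_j/(8b)$ eigenvalues
above $1/4$. Intersect the span of its other eigenvectors with the null space of
$X^\tsp$. This gives a space $\mathbb{E}$ of dimension at least $n_j/(4b)$.

Recall that $\vert v_i\vert=x_i(d_i^{-1}+\psi_i)$. For every unit vector
$y\in\mathbb{E}$,
\begin{align*}
  y^\tsp\Sigma(v)y&\geq v_jd_j/2-x_j\,y^\tsp Hy-x_r
    \geq(1+\psi_jd_j)(x_j/4-x_r),\\
  y^\tsp\Sigma(\psi)y&\leq1+b\psi_jd_j+1/4\leq2b(1+\psi_jd_j).
\end{align*}
If $x_j>4x_r$, the Courant--Fischer theorem shows that $A(v,\psi)$ has at least
$n_j/(4b)$ eigenvalues no smaller than $(x_j-4x_r)/(8b)$. In either case,
\[
  x_j\leq4x_r+16b^{3/2}Fn_j^{-1/2}.
\]
By \eqref{eq:op}, \eqref{eq:resid} and the choice of $j$, we get
$a(v,\psi)\leq C'\nmin^{-1/2}$, with $C'$ depending only on $k$ and $b$.

For general $\psi$, let $\kappa=1+\mu\lambda(\psi)/\eta$, and obtain $\psi'$ from
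$\psi$ by multiplying $\psi_r$ by $\kappa$. Then $\mu\lambda(\psi')\leq\eta$ and
$\Sigma(\psi)\leq\Sigma(\psi')\leq\kappa\Sigma(\psi)$. The matrix
$M=\tilde\Sigma(\psi)^{-1/2}\tilde\Sigma(\psi')^{1/2}$ has singular values in
$[1,\kappa^{1/2}]$, and $A(v,\psi)=MA(v,\psi')M^\tsp$. Therefore
$a(v,\psi)\leq\kappa\,a(v,\psi')\leq\kappa C'\nmin^{-1/2}$.
\end{proof}

\subsection{Proofs of the lower bounds}

In this subsection $\psi=(0,\lambda,\dots,\lambda,1)$, and $p=0$ or $X=1_n$. Put
$\Omega=V\tilde\Sigma(\psi)^{-1}V^\tsp$. The non-zero eigenvalues of
$A(e_1,\psi)$ are those of $Z_1^\tsp\Omega Z_1$. Moreover,
\begin{equation}\label{eq:sandwich}
  Q_1\leq\Omega\leq\Sigma(\psi)^{-1}.
\end{equation}
Indeed, $y^\tsp\Omega y$ is the maximum of $2x^\tsp y-x^\tsp\Sigma(\psi)x$ over
$x$ in the column space of $V$. Dropping the constraint gives the upper bound.
The choice $x=Q_1y$ is allowed because $Q_11_n=0$, and it gives the lower bound
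because $\Sigma(\psi)Q_1=Q_1$.

Since $\psi_1=0$, the supremum in Lemma \ref{lem:limit}(ii) equals $\bar a$ for
the model with factor 1 removed. By disjoint copies of a design we mean copies
that share no levels.

\begin{proof}[Proof of Theorem \ref{thm:three}]
\emph{The design.} Take $g$ disjoint copies of Example \ref{ex:middle}, and let
$\mathbb{M}$ be the column space of the resulting $Z_1$. By \eqref{eq:invariant},
$\mathbb{M}$ is invariant under $K_2+K_3$, whose eigenvalues on $\mathbb{M}$ are
at least one. Hence
\begin{equation}\label{eq:shrink}
  y^\tsp\Sigma(\psi)^{-1}y\leq\Vert y\Vert^2/(1+\lambda),\qquad y\in\mathbb{M}.
\end{equation}
Now alter the first copy. For each $J$ that contains neither 1 nor 2, exchange
the factor 1 levels of the observations $(J,1)$ and $(J,2)$. Observations keep
their original names. The exchange changes neither the replications nor
$\Sigma(\psi)$.

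The design is still simple. Level $J$ of factor 2 meets the same levels of factor
1 as before. Level $J\cup\{1\}$ of factor 3 now meets level 2 in place of level
1, and it did not meet level 2 before. The case of $J\cup\{2\}$ is symmetric. So
$\gamma$, $\nmin$ and $\varrho$ are as stated.

\emph{One contrast escapes.} Let $w$ be the first column of the new $Z_1$ minus
the second. The sum of these two columns is unchanged, and so are the other
columns. Thus $\Vert w\Vert^2=2D$ and
\begin{equation}\label{eq:split}
  K_1=ww^\tsp/2+D\Pi,
\end{equation}
where $\Pi$ projects onto a subspace of $\mathbb{M}$.

For $J\subset\{1,\dots,m\}$, let $\sigma(J)$ be $1$ if $J\cap\{1,2\}=\{1\}$,
$-1$ if $J\cap\{1,2\}=\{2\}$, and $0$ otherwise. At $(J,1)$ in the first copy,
$w$ equals $1$ if $2\in J$ and $-1$ otherwise. At $(J,2)$, it equals $-1$ if
$1\in J$ and $1$ otherwise. Elsewhere it vanishes. Checking the four possible
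intersections with $\{1,2\}$ shows that $w$ sums to $-\sigma(J)$ over the
observations at any level $J$ of factor 2 or factor 3 in the first copy.

Let $y$ equal $\sigma(J)$ at the observations $(J,l)$ of the first copy with
$l\geq3$, and zero elsewhere. A level $J$ of factor 2 or 3 with $\sigma(J)\neq0$
has exactly $d-1$ observations with $l\geq3$. Adding or removing such an $l$ does
not change $\sigma$. So $y$ sums to $(d-1)\sigma(J)$ over every level $J$ of
these factors in the first copy. It follows that $z=w+y/(d-1)$ satisfies
$Q_1z=z$.

The vectors $w$ and $y$ have disjoint supports, and
$\Vert y\Vert^2=2(d-1)\binom{2d-3}{d-2}=(d-1)D$. Therefore
\[
  \Vert Q_1w\Vert^2\geq\frac{(w^\tsp z)^2}{\Vert z\Vert^2}
  =\frac{4D^2}{2D+D/(d-1)}\geq\frac{8D}{5}.
\]

\emph{The eigenvalues.} By \eqref{eq:split}, $A(e_1,\psi)$ is a sum of two
positive semi-definite matrices. The first has rank one and eigenvalue
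$w^\tsp\Omega w/2\geq4D/5$, by \eqref{eq:sandwich}. The second has norm
$D\Vert\Pi\Omega\Pi\Vert\leq D/(1+\lambda)$, by \eqref{eq:sandwich} and
\eqref{eq:shrink}. By Weyl's inequalities, the largest eigenvalue of
$A(e_1,\psi)$ is at least $4D/5$, and all others are at most $D/(1+\lambda)$. The
rank is at most $n_1$, so
\[
  a(e_1,\psi)^{-2}\leq1+\frac{25}{16}\,\frac{n_1-1}{(1+\lambda)^2}.
\]
This proves \eqref{eq:lower}, and it shows that $a(e_1,\psi)\to1$ if
$\lambda\nmin^{-1/2}\to\infty$.

Removing factor 1 leaves an equireplicate two-factor design with overlap
$1/d\leq1/3$ and with $n_2=n_3\geq n_1\geq5$ levels. By Theorem
\ref{thm:whole}(i), its $\bar a$ is at most $18n_2^{-1/2}$, which tends to zero.
Lemma \ref{lem:limit}(ii) now gives \eqref{eq:bad}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
\emph{Matching vectors.} We need a set
$\mathbb{T}\subset\mathbb{Z}_6\setminus\{0\}$ with at most $k-2$ elements, and
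vectors $u_l,u_l'\in\mathbb{Z}_6^h$, $l\in\{1,\dots,m\}$, such that, modulo 6,
\[
  u_l^\tsp u_l'=0,\qquad u_l^\tsp u_{i}'\in\mathbb{T}\quad(l\neq i).
\]
For $k=4$, let the $u_l'$ be the indicators of the two-element subsets of
$\{1,\dots,h\}$, and let $u_l=1_h-u_l'$. Then $\mathbb{T}=\{1,2\}$ and
$m=\binom h2$, so $h=O(m^{1/2})$. For $k\geq5$ we use the theorem of
\citet{grolmusz2000}, as applied by \citet{efremenko2012}. It states that, for an
absolute $c_0>0$ and all large $h$, such vectors exist with
$\mathbb{T}=\{1,3,4\}$ and $m\geq\exp\{c_0(\log h)^2/\log\log h\}$. Then
$h=m^{o(1)}$.

\emph{A confounded design.} Take one observation for each triple
\[
  (x,y,l)\in\mathbb{Z}_6^h\times\mathbb{Z}_{km}\times\{1,\dots,m\}
  \quad\text{with}\quad u_l^\tsp x=0.
\]
Its level of factor 1 is $l$. For $t\in\{0,\dots,k-2\}$, its level of factor
$t+2$ is $(x+tu_l',\,y+tl)$. Only levels that occur are retained. The level $l$
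together with any other level determines the observation. The levels of distinct
factors $t+2$ and $t'+2$ determine $(t-t')l$ modulo $km$, and hence $l$. So the
design is simple.

Let $N=km6^h$. Each level of factor 1 has between $N/6$ and $N$ observations, so
$n\geq mN/6$. Because $u_l^\tsp u_l'=0$, level $(x,y)$ of any other factor has
one observation for each $l$ with $u_l^\tsp x=0$, and so at most $m$ in all. Thus
$n_2=\dots=n_k$, and $m\leq N/6\leq n/m\leq n_2\leq N$. It follows that the
design is $6$-balanced, with
\[
  1/m\leq\gamma=n_2/n\leq6/m,\qquad \varrho=n_2/m\leq k6^h.
\]
As $h\to\infty$, these pairs $(\gamma,\varrho)$ have the stated orders.

Let $\omega$ be a primitive sixth root of unity, and define coefficients
$\theta_t$ by
\[
  \sum_{t=0}^{k-2}\theta_t\zeta^t
  =\prod_{s\in\mathbb{T}}\frac{\zeta-\omega^s}{1-\omega^s}.
\]
Fix $l$. At any observation $(x,y,i)$,
\[
  \sum_{t=0}^{k-2}\theta_t\,\omega^{u_l^\tsp(x+tu_i')}
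  =\omega^{u_l^\tsp x}\prod_{s\in\mathbb{T}}
   \frac{\omega^{u_l^\tsp u_i'}-\omega^s}{1-\omega^s}.
\]
The right side is one if $i=l$ and zero otherwise. Term $t$ on the left depends
only on the level of factor $t+2$. Taking real parts shows that $Q_1Z_1=0$.

\emph{One contrast escapes.} Let $c$ be the constant in Theorem \ref{thm:whole}
for $k-1$ factors, $b=6$ and $\delta=1/2$. Keep only $h$ so large that
$\gamma\leq\min(c,1/k)$. Then $(k-1)n_2<n$, so $Q_1e_o\neq0$ for some observation
$o$. Take $g\geq2$ disjoint copies of the design, and let $o_1$ and $o_2$ be the
versions of $o$ in the first two. Exchange their factor 1 levels $l_1$ and $l_2$.
Replications are unchanged. Each new pair of levels joins two different copies
and occurs once. So the design is simple and $6$-balanced, with the same $\gamma$
and $\varrho$, and $\nmin=gm$.

In the new design,
\[
  Q_1Z_1=Q_1(e_{o_1}-e_{o_2})(e_{l_2}-e_{l_1})^\tsp.
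\]
This has rank exactly one, since $Q_1$ is block-diagonal over the copies. As
$\lambda\to\infty$ with $g$ fixed, $\Sigma(\psi)^{-1}\to Q_1$. By
\eqref{eq:sandwich}, $Z_1^\tsp\Omega Z_1\to Z_1^\tsp Q_1Z_1$. We can therefore
choose $\lambda=\lambda_g$ so that $A(e_1,\psi)\neq0$ and
$a(e_1,\psi)\geq1-1/g$.

Removing factor 1 leaves a $6$-balanced design with overlap $\gamma\leq c$ in
which all factors have the same number of levels. By Theorem
\ref{thm:whole}(iii), its $\bar a$ tends to zero as $g\to\infty$, uniformly in
the parameter. Lemma \ref{lem:limit}(ii) completes the proof.
\end{proof}

\end{document}
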